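\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{hyperref}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\rm E}}
\newcommand{\Tarr}{\bar{T}_{\rm arrive}}

\begin{document}

\title{Elementary derivation of optimal patch leaving thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An animal that cannot see the quality of a food patch must infer it from what it finds there. For non-depleting patches of two types, Kilpatrick, Davidson, and El Hady determined how often and how soon a Bayesian forager abandons each type, how long it takes to settle in a rich patch, and which belief threshold makes this time shortest. Their derivation solves backward Kolmogorov equations with shifted arguments. We prove the same result, for all parameter values, with two geometric series, Bayes' rule at a fixed time, and a tangent line. No differential equations, martingales, or stopping theorems are needed. The argument also shows that the optimal threshold is unique and that the optimal search time is monotone in the environmental parameters.
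\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

Foraging animals repeatedly face the choice between staying where they are and paying a travel cost to try somewhere else. When the quality of a patch is known, the marginal value theorem (MVT) settles this choice by a tangent construction~\cite{charnov}. When food is found at random times and quality is hidden, the choice also involves inference~\cite{mcnamara}.

Kilpatrick, Davidson, and El Hady~\cite{kde} (see also \cite{kde21}) studied this inference problem in a range of environments, many of them by simulation. Their paper has no numbered theorems. We take as its main theorem the exact solution of the binary non-depleting environment in its Sec.~III\,A, which is its most extensive derivation and the template for its treatment of more patch types. There, departure statistics are found by forming a forward Kolmogorov equation, passing to its adjoint, locating the roots of a transcendental characteristic equation, and solving four boundary value problems whose conditions at infinity are inferred from the mean drift. The shortest alternative known to us applies Wald's stopping identities in continuous time~\cite{wald,dkw}, which replaces these equations with martingale theory.

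Our aim is a proof that requires neither. It has four steps:
\begin{itemize}
\item Each chunk of food postpones departure by a fixed amount, so the mean stay in a low yielding patch is a geometric series.
\item The forager always leaves with the same belief, so Bayes' rule gives the statistics of a high yielding patch without a second calculation.
\item Visits are independent, so the total search time is another geometric series.
\item That time is proportional to the slope of a line meeting the logit curve, and is smallest when the line is tangent.
\end{itemize}
The tools in the first two steps are classical in queueing theory and sequential analysis. We prove what we use, and give the sources in Sec.~\ref{sec:other}.

\section{Belief threshold foraging model}
\label{sec:model}

\subsection{Environment and departure rule}

The forager visits a sequence of independent patches, separated by a travel time $\tau>0$. A patch is high yielding ($H$) with probability $p\in(0,1)$ and low yielding ($L$) with probability $q=1-p$. Given the type, the number $K(t)$ of chunks found by time $t$ after entry is a Poisson process of rate $\lambda_H$ or $\lambda_L$, where $\lambda_H>\lambda_L>0$. We write $P_j$ and $\E_j$ for probability and expectation given type $j$, and set
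\begin{align*}
a&=\lambda_H-\lambda_L, & b&=\log\frac{\lambda_H}{\lambda_L},\\
A&=a-\lambda_L b, & \ell(x)&=\log\frac{x}{1-x}.
\end{align*}
Since $\log x<x-1$ for $x>1$, we have $A>0$.

A record of encounters on $[0,t]$ has likelihood $\lambda_j^{K(t)}\e^{-\lambda_j t}$ in a patch of type $j$. The posterior log odds of a high patch are therefore
\begin{align}
y(t)=\ell(p)+bK(t)-at. \label{belief}
\end{align}
The forager chooses a threshold $\theta<\ell(p)$ and leaves at time $T=\inf\{t\geq0: y(t)\leq\theta\}$, which may be infinite. The same threshold can be described by its distance $h$ from the initial belief or by a probability $\phi$:
\begin{align*}
h=\ell(p)-\theta>0,\qquad \phi=\frac{\e^{\theta}}{1+\e^{\theta}}\in(0,p).
\end{align*}

A single visit is summarized by the escape probabilities $\pi_j=P_j(T<\infty)$ and the mean visit times $\bar T_j=\E_j[T\mid T<\infty]$. The whole search is summarized by the mean $\Tarr$ of the time $T_{\rm arrive}$ from entering the first patch to entering a patch that is never left. For any policy, the mean intake rate up to time $t$ is $R(t)=t^{-1}\int_0^t\E[\lambda(s)]\,ds$, where $\lambda(s)$ is the encounter rate at the forager's location at time $s$, and is zero during travel.

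\subsection{Main result}

\noindent{\bf Theorem.}
\begin{itemize}
\item[(a)] For every $\theta<\ell(p)$,
\begin{align}
\pi_L=1,\quad \pi_H=\e^{-h},\quad \bar T_L=\bar T_H=\frac{h}{A}. \label{stats}
\end{align}
\item[(b)] With probability one the forager settles in a high patch, and
\begin{align}
\Tarr=\frac{q(1+\e^{\theta})}{p-q\e^{\theta}}\left(\frac hA+\tau\right). \label{arrive}
\end{align}
Its intake rate $R(t)$ tends to $\lambda_H$, which no policy can exceed.
\item[(c)] Exactly one threshold $\theta^{\rm opt}$ minimizes $\Tarr$. It is the only solution with $\theta<\ell(p)$ of
\begin{align}
\e^{\theta}\left[\ell(p)-\theta+A\tau\right]=(1+\e^{\theta})(p-q\e^{\theta}). \label{crit}
\end{align}
\item[(d)] The minimal time $\Tarr^{\rm opt}$ is strictly decreasing in $p$ and in $\lambda_H$, and strictly increasing in $\lambda_L$.
\end{itemize}

Eq.~(\ref{arrive}) is Eq.~(5) of \cite{kde} with the departure statistics inserted, and Eq.~(\ref{crit}) is Eq.~(11) there, from which the Lambert $W$ approximation in that paper is obtained by discarding a term. Uniqueness in (c) is not addressed in \cite{kde}, and the trends in (d) with $p$ and $\lambda_H$ are shown there numerically.

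\section{Finding the best threshold in non-depleting environments}
\label{sec:proof}

We first follow the forager through one patch, and then add up its visits. This section contains the entire proof of the theorem.

\subsection{A single patch visit}

{\em Successive deadlines.} On entry, the forager plans to leave at time $h/a$. On reaching that deadline it adds $b/a$ for each chunk found, and it repeats this at each new deadline. Formally, let
\begin{align}
u_0=0,\qquad u_{k+1}=\frac{h+bK(u_k)}{a}. \label{deadline}
\end{align}
By induction the $u_k$ are nondecreasing, so they have a limit $u\leq\infty$. For $u_k\leq t<u_{k+1}$, Eq.~(\ref{belief}) gives
\begin{align*}
y(t)-\theta=h+bK(t)-at\geq a(u_{k+1}-t)>0,
\end{align*}
so $T\geq u$. If $u<\infty$, the integers $K(u_k)\leq K(u)$ are eventually constant. Then $u_k=u$ for large $k$, and Eq.~(\ref{deadline}) says that $y(u)=\theta$. Thus $T=u$ in all cases. Moreover, a finite $T$ satisfies $y(T)=\theta$ and lies in the countable set $D=\{(h+nb)/a: n=0,1,\ldots\}$.

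{\em Low yielding patches.} For $k\geq1$,
\begin{align*}
u_{k+1}-u_k=\frac ba\left[K(u_k)-K(u_{k-1})\right].
\end{align*}
Each of the countably many events $\{u_{k-1}=s,\,u_k=t\}$ depends only on the encounters in $[0,s]$. In a low patch, it is therefore independent of $K(t)-K(s)$, whose mean is $\lambda_L(t-s)$. Summing over these events,
\begin{align*}
\E_L[u_{k+1}-u_k]=\frac{\lambda_L b}{a}\,\E_L[u_k-u_{k-1}].
\end{align*}
Since $T$ is the sum of the nonnegative increments $u_{k+1}-u_k$, the first of which is $h/a$,
\begin{align}
\E_L[T]=\frac ha\sum_{k=0}^{\infty}\left(\frac{\lambda_L b}{a}\right)^k=\frac hA. \label{series1}
\end{align}
This is finite, so $\pi_L=1$ and $\bar T_L=h/A$.

{\em High yielding patches.} Fix $t\in D$. The event $\{T=t\}$ is determined by the record on $[0,t]$, and every record in it has posterior odds $\e^{\theta}$. By Bayes' rule,
\begin{align}
p\,P_H(T=t)=\e^{\theta}q\,P_L(T=t). \label{bayes}
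\end{align}
Summing over $t\in D$ gives $\pi_H=\e^{\theta}q/p=\e^{-h}$. Eq.~(\ref{bayes}) then reads $P_H(T=t\mid T<\infty)=P_L(T=t)$, so $\bar T_H=\bar T_L$. This proves (a).

\subsection{A sequence of patch visits}

{\em Time to settle.} By (a), a visit ends with probability
\begin{align*}
r=q+p\e^{-h}=q(1+\e^{\theta})=\frac{q}{1-\phi}<1.
\end{align*}
The $n$th visit takes place and ends with probability $r^n$. Given that it does, the visit and the ensuing journey last $h/A+\tau$ on average, whatever the patch type. Hence
\begin{align}
\Tarr=\sum_{n=1}^{\infty}r^n\left(\frac hA+\tau\right)=\frac{r}{1-r}\left(\frac hA+\tau\right), \label{series2}
\end{align}
which is Eq.~(\ref{arrive}). Since $r^n\to0$ and $\pi_L=1$, the forager almost surely settles, and does so in a high patch. Consequently
\begin{align*}
\E[\lambda(s)]\geq\lambda_HP(T_{\rm arrive}<s)\to\lambda_H
\end{align*}
as $s\to\infty$, whereas $\lambda(s)\leq\lambda_H$ under every policy. Averaging over $s\in[0,t]$ proves (b).

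{\em Tangent construction.} Substituting $r=q/(1-\phi)$ in Eq.~(\ref{series2}) gives
\begin{align}
\Tarr=\frac qA\,S(\phi),\quad S(\phi)=\frac{\ell(p)+A\tau-\ell(\phi)}{p-\phi}. \label{slope}
\end{align}
Here $S(\phi)$ is the slope of the line from $(\phi,\ell(\phi))$ on the logit curve to the fixed point $(p,\ell(p)+A\tau)$ above it. Its derivative is $F(\phi)/(p-\phi)^2$, where
\begin{align*}
F(\phi)&=\ell(p)+A\tau-\ell(\phi)-\frac{p-\phi}{\phi(1-\phi)},\\
F'(\phi)&=\frac{(p-\phi)(1-2\phi)}{\phi^2(1-\phi)^2}.
\end{align*}
Thus $F$ starts from $F(0^+)=-\infty$, increases strictly up to $\min\{p,1/2\}$, decreases on any remaining interval, and ends at $F(p)=A\tau>0$. It has exactly one zero $\phi^{\rm opt}$, where it changes from negative to positive, and this is the unique minimizer of $S$. The equation $F=0$ is the tangency condition $S=\ell'$. It is also Eq.~(\ref{crit}), because
\begin{align*}
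\frac{p-\phi}{\phi(1-\phi)}=\e^{-\theta}(1+\e^{\theta})(p-q\e^{\theta}).
\end{align*}
This proves (c).

{\em Dependence on the environment.} For each fixed $h>0$, Eq.~(\ref{series2}) with $r=1-p(1-\e^{-h})$ is strictly decreasing in $p$ and in $A$. So is its minimum over $h>0$, which is attained by (c). Finally, $\partial A/\partial\lambda_H=a/\lambda_H>0$ and $\partial A/\partial\lambda_L=-b<0$. This proves (d) and completes the proof. \hfill$\square$

\section{Discussion}

\subsection{Summary}

The binary non-depleting problem needs only one computation of a residence time, the series in Eq.~(\ref{series1}). The other departure statistics follow because the belief at departure is always the same. This also explains the equality $\bar T_H=\bar T_L$, which in \cite{kde} emerges from two separate boundary value problems. If the duration of a completed visit carried further information about the patch type, a Bayesian forager would already have included it in its belief.

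Eq.~(\ref{slope}) makes the optimum easy to interpret. The argument above shows that $\phi^{\rm opt}<1/2$, so the best threshold abandons only patches that are more likely to be low than high. Tangency gives the minimal time as
\begin{align*}
\Tarr^{\rm opt}=\frac{q}{A\,\phi^{\rm opt}(1-\phi^{\rm opt})}.
\end{align*}

\subsection{Relation to other work}
\label{sec:other}

\noindent
{\bf Threshold departures are sequential tests.} The departure rule is a one-sided version of Wald's sequential probability ratio test~\cite{wald}, studied for Poisson processes by Dvoretzky, Kiefer, and Wolfowitz~\cite{dkw}. Martingale treatments of related problems appear in \cite{srivastava,delapena}. The standard proof of (a) along these lines runs as follows. One checks that $y(t)+At$ is a martingale in a low patch, applies optional stopping at $\min\{T,t\}$, deduces that $\E_L[T]<\infty$, and removes the truncation. One then passes to a high patch by Wald's likelihood ratio identity at the stopping time $T$.

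That proof is short once the continuous time stopping theorems are granted, and our gain over it is that they are no longer needed. Eq.~(\ref{series1}) sums nonnegative terms, so it gives finiteness and the value of the mean together. Eq.~(\ref{bayes}) is Wald's change of measure idea, but since departures occur in a fixed countable set, it reduces to the definition of the posterior. The same mechanism underlies known identities between decision time distributions of sequential tests~\cite{dorpinghaus}.

\noindent
{\bf Patch visits are busy periods.} Eq.~(\ref{deadline}) also describes a queue with initial workload $h/a$, Poisson arrivals, and service time $b/a$. Splitting a busy period into generations is a device due to Borel and Kendall~\cite{borel,kendall}, developed further by Neuts~\cite{neuts}, and Eq.~(\ref{series1}) is the resulting calculation of the mean. In behavioral ecology, rules in which each encounter extends the stay go back to Waage~\cite{waage}, and residence times for a stochastic version were derived in \cite{pierre}. Our contribution is to combine the generation argument with Eq.~(\ref{bayes}), and to reduce the optimization to Eq.~(\ref{slope}).

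\noindent
{\bf The optimal threshold obeys a marginal value rule.} The tangent construction is modeled on Charnov's~\cite{charnov}. Indeed, $q/\Tarr=(p-\phi)/(\bar T_L+\tau)$ is a gain divided by residence time plus travel time. The gain is the drop $p-\phi$ in belief during a completed visit, which takes the place of food consumed.

\subsection{Model extensions}

{\em Time-dependent thresholds.} As in \cite{kde}, part (c) optimizes over constant thresholds. The authors of \cite{kde} expected that dynamic programming over general policies would give the same answer. For the long term intake rate this is true by (b). For $\Tarr$ it is not, since every constant threshold can be strictly improved.

To see this, fix $\theta$ and let $V$ be its mean arrival time. Suppose a departure time $\sigma$ with $P(\sigma=\infty)>0$ is used afresh in each patch. Summing over visits as in Eq.~(\ref{series2}) gives the mean arrival time $\E[\sigma+\tau;\sigma<\infty]/P(\sigma=\infty)$. This is less than $V$ exactly when
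\begin{align*}
C(\sigma):=\E[\sigma+\tau+V;\ \sigma<\infty]<V,
\end{align*}
and $C(T)=V$. Take $t=(h+nb)/a$. Then $P(T=t)>0$, since $T=t$ whenever $n$ chunks arrive before $h/a$ and no others arrive by $t$. Let $\sigma=T$, except that when $T=t$ the forager stays until its belief reaches $\theta-1$. This extra stay is a fresh visit with prior $\phi$ and $h=1$. By (a), it always ends in a low patch, ends with overall probability $r'=1-\phi+\phi/\e<1$, and has mean length $1/A$ when it ends. Therefore
\begin{align*}
\frac{C(\sigma)-C(T)}{P(T=t)}=\frac{r'}{A}-(1-r')(t+\tau+V),
\end{align*}
which is negative for large $n$. The improvement arises because time in a patch counts toward $T_{\rm arrive}$ only if the patch is abandoned, so long visits are costly to give up.

{\em Depleting patches.} The agreement with the MVT found in \cite{kde} for depleting patches of known type is a separate statement. For completeness, we note that it follows from a standard rate maximization argument (cf.\ \cite{mcnamara}), with no approximation of harmonic numbers. Consider finitely many types. Type $j$ has probability $p_j>0$, starts with $m_j$ chunks, and is left when $n_j$ remain. The encounter rate with $i$ chunks remaining is $i\rho$, so the next chunk takes mean time $1/(i\rho)$. Let $R^*$ be the largest ratio of mean food to mean time per visit, travel included, over the finitely many choices of the $n_j$. Then
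\begin{align*}
\sum_jp_j\sum_{i=n_j+1}^{m_j}\left(1-\frac{R^*}{i\rho}\right)\leq R^*\tau,
\end{align*}
with equality precisely for optimal choices. These choices maximize the left side, so they include every positive term and no negative one. The forager thus stays while its encounter rate exceeds $R^*$, and does not stay when the rate is below $R^*$.

We have not treated the remaining settings of \cite{kde}, which involve more than two hidden types, depleting patches of unknown type, return visits, and learning.

\end{document}
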